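# Search Equals Steering: The Value of Inference-Time Compute for Constrained Slate Decoding under Gaussian Score Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative recommender systems (RS) build a slate one item at a time, and each choice changes the scores of later items. Inference-time decoders can enforce slate-level constraints in one pass. How much relevance do they give up, and how much can extra model calls recover? We answer both questions for temporally consistent models in which every prefix adds an independent Gaussian increment to the hidden state.

For arbitrary item embeddings, arbitrary constraints and every budget of model calls, the best adaptive search has the same value as a one-pass control problem, up to an explicit additive error. The controller earns bits by randomising over shortlists and spends them on shifting the hidden state. The budget enters only as a cap on its savings. A beam search guided by this problem attains the value within the same error.

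We then solve the control problem for $M$ items with independent Gaussian embeddings of dimension $D=o(K\log M)$, where the slate length $K=M^{o(1)}$ tends to infinity. It becomes an isoperimetric problem. With zero base scores and no auxiliary target, $M^\nu$ calls per position recover a limiting fraction $(\pi/2)/(\theta+\cot\theta)$ of the optimal relevance, where $\sin^2\theta=\nu\in(0,1]$. In that setting one-pass decoders recover a vanishing fraction, while an explicit one-step lookahead rule asymptotically matches exhaustive search.

## 1 Introduction

An autoregressive (AR) recommender such as SASRec [2] summarises a sequence by a hidden state and scores items by inner products with that state. Placing an item therefore collects its current score and also moves the state against which all later items are scored.

Moor et al. [1] cast multiobjective slate generation for such models as constrained optimisation. Their primal-dual decoder makes one model call per position. To analyse it, they introduce *temporal consistency*: each selected item perturbs the scores by Gaussian noise. Their regret bound has a noise term of order $\sigma K^{3/2}\sqrt{\log(MK)}$.

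That analysis controls one noise sum for each position and item. It thus compares allocations on a common sequence of scores. When different prefixes produce different scores, a decoder can also search for prefixes that move the model in a useful direction. The value of this search determines whether lightweight decoding is close to optimal. It is hard to compute because a search may backtrack, and because the worth of an early perturbation depends on items that have not yet been chosen.

We show that search can be eliminated from the problem. Our results assume independent Gaussian increments across prefixes (Assumption 1), and they measure cost in model calls.

- **Equivalence of Search and Steering:** For every catalogue, constraint set and budget, optimal search has the value of a one-pass steering problem, up to an explicit error (Statement 1). This covers all budgets from a single pass to exhaustive search.
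- **A Matching Decoder:** A beam search attains this value within the same error and never violates a constraint. Backtracking and Monte Carlo tree search can gain no more than the error.
- **An Exact Scaling Law:** For low-dimensional Gaussian embeddings and an exponentially distributed auxiliary attribute, we determine the limiting trade-off between relevance, auxiliary target and compute (Statement 3). With zero base scores, every one-pass decoder has regret of order $\sigma K^2\log M/\sqrt D$. One-step lookahead removes this regret to leading order.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 presents the steering problem and the equivalence. Section 5 derives the scaling law, and Section 6 concludes. All proofs are in Appendix A.

## 2 Related Work

*Constrained Decoding.* The decoder of [1] adapts dual mirror descent for online allocation [3]. Tomasi et al. [4] develop a related method for discrete diffusion. Exact constrained decoding of AR models is NP-hard in the worst case [5]. These works do not determine the best value attainable with a given number of calls.

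*Test-Time Compute and Steering.* Selecting the best of $N$ samples changes a distribution by at most $\log N$ in relative entropy; see Beirami et al. [6]. Mudgal et al. [7] study value-guided decoding, and Li et al. [8] predict scaling laws from reward tails. Direct control of hidden states appears in [9]. Charging a quadratic cost for shifting Gaussian noise is classical [10]. Our upper bound extends the reasoning behind the best-of-$N$ bound to a balance that is tracked along the output of any adaptive search.

*Search in Random Trees.* This subject goes back to Karp and Pearl [11]; see also Pemantle [12]. For the continuous random energy model, Addario-Berry and Maillard [13] locate the threshold between linear and exponential query cost. Legrand and Maillard [14] analyse beam search in that model and suggest that it is nearly optimal. We borrow from this literature the idea of balancing branching entropy against Gaussian deviations [13, 15].

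Those Gaussian models have scalar increments with a prescribed variance at each depth. Here the increments are vectors whose contribution depends on later choices, and the feasible tree is arbitrary. Our error terms are useful for large branching, so we do not settle the question of [14] for binary trees.

## 3 Generative Recommender System as a Search Problem

### 3.1 Scores and Model Calls

There are $M$ items. Item $j$ has a known base score $\mu_j$ and a known embedding $e_j\in\mathbb R^D$. A *prefix* $v$ is a sequence of at most $K$ items.

**Assumption 1.** Each nonempty prefix $v$ has an independent increment $g_v\sim\mathcal N(0,I_D)$. The hidden state and the scores are
$$
h_v=\sum_{l\le |v|}g_{v_{1:l}},\qquad p(j\mid v)=\mu_j+\langle h_v,e_j\rangle .
$$

Each selection changes the score of $j$ by a centred Gaussian, as in [1]. We add that different prefixes have independent effects. The covariance between items is arbitrary, since it is the Gram matrix of the embeddings.

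The relevance of a slate $t=(t_1,\dots,t_K)$ is
$$
V(t)=\sum_{k=1}^K p(t_k\mid t_{1:k-1})=\sum_{k=1}^K\mu_{t_k}+\sum_{l=1}^K\langle g_{t_{1:l}},S_l(t)\rangle,
\qquad S_l(t)=\sum_{k>l}e_{t_k}. \tag{1}
$$

A *call* on $v$ reveals $h_v$. It is allowed once the parent of $v$ has been called, and the empty prefix is free. This is the cost model of a causal transformer with cached prefixes.

### 3.2 Multiobjective Setting

Let $\mathcal F$ be any known, nonempty set of feasible slates. In [1], it consists of the slates of distinct items with $\sum_k b_{t_k}\ge R$. We also allow multiple, nonlinear and order-dependent constraints. An item is *admissible* after a prefix if the extended prefix can be completed in $\mathcal F$.

A decoder with budget $N\ge1$ makes at most $NK$ calls and returns a slate in $\mathcal F$. It may be randomised and fully adaptive. Let $\mathrm{Search}(N)$ be the supremum of its expected relevance. For $N\ge M^K$, this equals
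$$
\mathrm{OPT}=\mathbb E\max_{t\in\mathcal F}V(t).
$$

We measure errors in terms of the *sensitivity*
$$
\Lambda=\max_{t\in\mathcal F,\ 1\le l\le K}\|S_l(t)\|,
$$
which we assume is positive. By (1), relevance is $\Lambda$-Lipschitz in each increment. Throughout, $C$ denotes an absolute constant and $g$ a standard Gaussian vector.

## 4 Steering-Based Inference

### 4.1 Steering-Guided Decoding

Suppose that a search holds $2^P$ equally promising prefixes. Extending each in $2^a$ ways raises $P$ by $a$. Keeping only the fraction $2^{-c}$ that moved furthest in some direction lowers $P$ by $c$. The survivors have then moved in that direction by about
$$
r_c=\sqrt{2c\ln2}.
$$

This suggests a control problem with a single trajectory. Let $n=\lfloor\log_2N\rfloor$. A controller holds an integer balance $P\in\{0,\dots,n\}$, initially zero, and takes two actions at each position.

1. **Earn.** It names a shortlist of $2^a$ admissible items, with $a\le n-P$. A uniformly random member is placed, and the balance rises by $a$.
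2. **Spend.** It pays $c$ bits from the balance and chooses a vector $u$ with $\|u\|\le r_c$. The hidden state then moves by $u+g$, with fresh noise $g$.

The payoff is the relevance computed from these hidden states.

Write $H=(t_1,x_1,\dots,t_l,x_l)$ for a history of items and increments. For a complete history, let $U(H,P)$ be its payoff. For shorter histories, the optimal values satisfy
$$
U(H,P)=\max_A\frac1{|A|}\sum_{j\in A}W(H,j,P+\log_2|A|), \tag{2}
$$
$$
W(H,j,P)=\max_{0\le c\le P,\ \|u\|\le r_c}\mathbb E\,U\big((H,j,g+u),P-c\big), \tag{3}
$$
where $A$ ranges over the allowed shortlists. We set $\mathrm{Steer}(N)=U(\emptyset,0)$.

Algorithm 1 turns these values into an ordinary decoder, which never alters a hidden state. Here $H_v$ is the observed history of prefix $v$.

> **Algorithm 1: Steering-Guided Beam Search**
>
> 1. Start with the empty prefix, labelled $P_\emptyset=0$.
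> 2. For $k=1,\dots,K$:
>    - For each $v$ in the beam, take a shortlist $A_v$ attaining $U(H_v,P_v)$. Call every extension $vj$ with $j\in A_v$.
>    - Choose a subset of these children, with labels $P_w\in\{0,\dots,n\}$ satisfying $\sum_w2^{-P_w}=1$, that maximises $\min_wU(H_w,P_w)$. This is the new beam.
> 3. Return the best slate in the final beam.

### 4.2 Theoretical Analysis

Let $\ell=\ln(3+\ln\min\{N,M\})$.

**Statement 1 (Search equals steering).** *Under Assumption 1, the following hold for all base scores, embeddings, feasible sets and budgets.*

*(a) Algorithm 1 makes at most $N$ calls per position and returns a feasible slate. Its expected relevance is at least*
$$
\mathrm{Steer}(N)-CK\Lambda .
$$

*(b) The best adaptive decoder satisfies*
$$
\mathrm{Search}(N)\le \mathrm{Steer}(N)+CK\Lambda\ell+\Lambda\sqrt{\min\{D,\,2K\ln M\}}.
$$

*(c) Suppose that the scores are instead arbitrary known $\kappa$-Lipschitz functions of the hidden state, such as softmax probabilities. Then (a) and (b) hold with $\Lambda=\kappa K$ and with the last term of (b) replaced by $\Lambda\sqrt{2D}$.*

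*Proof.* See Appendices A.1–A.3.

Steering can contribute on the order of $K\Lambda\sqrt{\log\min\{N,M\}}$, whereas $\ell$ grows only doubly logarithmically. The next statement gives a broad class in which the relative error vanishes. It also shows that noise can be ignored when planning in low dimension. Let $\mathrm{Plan}(N)$ be the value of the steering problem with every $g$ replaced by zero.

**Statement 2.** *Under Assumption 1:*

*(a) $\mathrm{Plan}(N)\le\mathrm{Steer}(N)\le\mathrm{Plan}(N)+\Lambda\sqrt{KD}$.*

*(b) Suppose that the base scores are zero, $M\le K^{O(1)}$, and $\mathcal F$ consists of slates of distinct items and is closed under reordering. Then $\mathrm{Search}(N)/\mathrm{Steer}(N)\to1$ as $\min\{N,K\}\to\infty$, uniformly over the embeddings and $\mathcal F$.*

*Proof.* See Appendix A.4.

Evaluating (2)–(3) needs no model calls, but it can be computationally expensive. In the next section an explicit rule suffices.

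## 5 Evaluation

We evaluate the steering problem analytically on a random catalogue.

### 5.1 Catalogue and Decoder

Write $L=\ln M$, and consider the limit
$$
M,K\to\infty,\qquad K=M^{o(1)},\qquad D=o(KL). \tag{4}
$$
For orientation, the playlist experiment of [1] uses $D=80$ and a dataset of more than 42 million tracks.

Draw embeddings $e_j\sim\mathcal N(0,\sigma^2I_D/D)$ and attributes $b_j\sim\mathrm{Exp}(1)$, all independently. One such attribute is novelty, measured as the negative logarithm of a popularity quantile.

Fix $y_0\ge0$ and $\rho\in[0,1)$. The base scores are $\mu_j=\langle h_0,e_j\rangle$, for a deterministic prompt vector with $\|h_0\|=y_0K\sqrt{2L}$. The feasible slates have distinct items and satisfy
$$
\sum_kb_{t_k}\ge\rho KL.
$$

At each position, the catalogue's entropy can be used to select a relevant item, to steer the model, or to advance the auxiliary objective. Algorithm 2 assigns these uses the shares $\xi_k^2$, $\eta_k^2$ and $\zeta_k$.

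> **Algorithm 2: One-Step Lookahead**
>
> 1. Let $w=h_0/\|h_0\|$, or any fixed unit vector if $h_0=0$. Form $K$ disjoint pools of $\lfloor M/K\rfloor$ items.
> 2. From pool $k$, shortlist $\lfloor M^{\eta_k^2}\rfloor$ items with $\langle e_j,w\rangle\ge\sigma\xi_k\sqrt{2L/D}$ and $b_j\ge\zeta_kL$.
> 3. For $k=1,\dots,K$, call every extension by an item of shortlist $k$. Keep the one whose hidden state has the largest inner product with $w$.

### 5.2 Relevance vs. Compute Trade-off

For measurable $\xi,\eta:[0,1]\to[0,\infty)$, define
$$
J(\xi,\eta)=2\int_0^1\xi(s)\Big(y_0+\int_0^s\eta\Big)\,ds .
$$
Let $\Gamma(\nu,\rho)$ be the supremum of $J$ subject to
$$
\eta^2\le\nu,\qquad \xi^2+\eta^2\le1,\qquad\int_0^1(\xi^2+\eta^2)\le1-\rho. \tag{5}
$$
Geometrically, $J$ is twice the area under a curve that starts at height $y_0$ and has velocity $(\xi,\eta)$.

**Statement 3 (Scaling law).** *Under Assumption 1, take the catalogue of Section 5.1 in the limit (4), and let $\ln N/L\to\nu\in[0,\infty]$. Then, in probability over the catalogue,*
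$$
\frac{\mathrm{Search}(N)}{\sigma K^2L/\sqrt D}\longrightarrow\Gamma(\nu,\rho).
$$
*With suitable schedules, Algorithm 2 comes arbitrarily close to this limit without violating the constraint. Moreover:*

*(i) $\Gamma(0,\rho)=2y_0\sqrt{1-\rho}$.*

*(ii) $\Gamma(\nu,\rho)=\Gamma(\infty,\rho)$ for all $\nu\ge1-\rho$. If $y_0=0$, this value is $2(1-\rho)/\pi$.*

*(iii) If $y_0=\rho=0$ and $\nu=\sin^2\theta$ with $0<\theta\le\pi/2$, then $\Gamma(\nu,0)=1/(\theta+\cot\theta)$.*

*Proof.* See Appendix A.5.

For $y_0=\rho=0$, the best achievable fractions of OPT are as follows.

| Calls per position | $M^{o(1)}$ | $M^{0.1}$ | $M^{0.25}$ | $M^{0.5}$ | $M^{0.75}$ | $M$ or more |
|---|---|---|---|---|---|---|
| Limiting fraction | 0 | 0.473 | 0.696 | 0.880 | 0.967 | 1 |

### 5.3 Summary

By (ii), one-step lookahead with at most $M^{1-\rho}$ calls per position asymptotically matches exhaustive search. This holds for every fixed target $\rho$ and prompt strength $y_0$.

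When $y_0=0$, (i) and (ii) show that every one-pass decoder loses all but a vanishing fraction of OPT, however it updates its multipliers. Its regret exceeds $\sigma K^{3/2}\sqrt L$ by a factor of order $\sqrt{KL/D}\to\infty$. The noise term in the regret bound of [1] therefore does not extend to prefix-dependent scores that are correlated across items. Unequal variances are not the cause: if $L=o(D)$, then with high probability all embeddings have norm $(1+o(1))\sigma$.

## 6 Conclusions

When prefixes perturb the hidden state by independent Gaussian increments, constrained search reduces to one-pass control, up to the error in Statement 1. Freedom in choosing items pays for steering, and compute limits how much of that freedom can be stored. For low-dimensional Gaussian catalogues, the reduction gives the exact limiting frontier and a simple optimal decoder.

We have not tested Assumption 1 on trained models. Their increments may be correlated across similar prefixes, and extending the equivalence to that case is the main open direction.

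## Appendix A: Proofs

### A.1 Preliminaries

Let $\gamma$ be the standard Gaussian measure and $\Phi$ the standard normal distribution function. We use three standard facts. For the first two, see [16].

- **(G1)** A $\Lambda$-Lipschitz function of $g$ has variance at most $\Lambda^2$. It is therefore within $2\Lambda$ of its mean with probability at least $3/4$.
- **(G2)** If $\gamma(B)\ge\Phi(a)$, then $\Pr[\mathrm{dist}(g,B)\le s]\ge\Phi(a+s)$ for $s\ge0$. This is Gaussian isoperimetry.
- **(G3)** If $\Pr[g+u\in B]\ge1/2$, then $\gamma(B)\ge\Phi(-\|u\|)$. By the Neyman–Pearson lemma, a half-space is the extremal case.

We also need an *informed* controller, which sees $g$ before spending. Its values $\tilde U,\tilde W$ satisfy (2), with (3) replaced by
$$
\tilde W(H,j,P)=\mathbb E\max_{0\le c\le P,\ \|u\|\le r_c}\tilde U\big((H,j,g+u),P-c\big).
$$

**Lemma 1.** *The functions $U,W,\tilde U,\tilde W$ are $\Lambda$-Lipschitz in each increment of the history. Removing one bit from the balance lowers each by at most $r_1\Lambda$. Also, $W$ and $\tilde W$ are nondecreasing in the balance.*

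*Proof.* Use backward induction. Maxima and averages preserve the Lipschitz property of the payoff.

After one bit is removed, every previously allowed shortlist is still allowed. A payment $c\ge1$ can be replaced by $c-1$. This shortens $u$ by at most $r_c-r_{c-1}\le r_1$ and leaves the same balance afterwards. If $c=0$, apply the induction hypothesis.

Finally, an extra bit can be discarded by increasing the payment. ∎

The action sets are compact and the values are continuous, so optimal measurable policies exist.

### A.2 Guarantee for Algorithm 1

We prove Statement 1(a). Only admissible items are used. The number of calls at each position is
$$
\sum_v|A_v|\le\sum_v2^{n-P_v}=2^n\le N.
$$

Let $Z_k=\min_vU(H_v,P_v)$ over the beam at depth $k$. Then $Z_0=\mathrm{Steer}(N)$, and the output has relevance at least $Z_K$. It suffices to show that, conditionally on the first $k$ rounds,
$$
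\mathbb E Z_{k+1}\ge Z_k-C\Lambda. \tag{6}
$$

*Promising children.* Let $|A_v|=2^a$, and order its items by $W(H_v,j,P_v+a)$. These values have mean $U(H_v,P_v)$.

If $a\ge1$, the better half is itself an allowed shortlist. By (2) and Lemma 1, its mean is at most $U(H_v,P_v)+r_1\Lambda$. The worse half thus has mean at least $U(H_v,P_v)-r_1\Lambda$. Hence every member of the better half has value at least $Z_k-r_1\Lambda$.

Call these children *promising*. If $a=0$, call the only child promising. Give each the weight $\omega=2^{-P_v-a}$. The promising children have total weight at least $1/2$.

*Successful children.* For a promising child, let $(c,u)$ attain (3), and put
$$
\phi(x)=U\big((H_v,j,x),P_v+a-c\big).
$$
Then $\mathbb E\phi(g+u)\ge Z_k-r_1\Lambda$. Fix $s\ge4$, and call the child *successful* if
$$
\phi(g_{vj})\ge Z_k-(r_1+2+s)\Lambda .
$$
By (G1) and (G3), the set $\{\phi\ge Z_k-(r_1+2)\Lambda\}$ has measure at least $\Phi(-r_c)$. By (G2) and the Lipschitz property, success has probability at least $\Phi(s-r_c)$.

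Let $Y$ be the sum of $2^c\omega$ over the successful children. This is a sum of independent terms in $[0,1]$. We claim that
$$
\Pr[Y<1/8]\le44e^{-3s^2/32}. \tag{7}
$$

Suppose first that the promising children with $r_c\le s/2$ have total weight at least $1/4$. Each fails with probability at most $e^{-s^2/8}$. By Markov's inequality, more than half of their weight fails with probability at most $2e^{-s^2/8}$. This gives (7).

Otherwise, those with $r_c>s/2$ have total weight at least $1/4$. For each, integrate the normal density over $[r_c-s/2,\,r_c-s/2+1]\subseteq[0,\,r_c-s/4]$ to obtain
$$
2^c\Phi(s-r_c)\ge\frac{e^{r_c^2/2-(r_c-s/4)^2/2}}{\sqrt{2\pi}}\ge\frac{e^{3s^2/32}}{\sqrt{2\pi}}.
$$
Thus $\mathbb EY\ge e^{3s^2/32}/11\ge1/4$. Since $\operatorname{Var}Y\le\mathbb EY$, Chebyshev's inequality gives $\Pr[Y<\mathbb EY/2]\le4/\mathbb EY$. This again gives (7).

*The next beam.* Suppose that $Y\ge1/8$. Label each successful child by $\max\{0,P_v+a-c-3\}$. The numbers $2^{-\text{label}}$ then sum to at least one. Adding them in decreasing order reaches exactly one, because they are powers of two. This produces a valid beam, so Lemma 1 gives
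$$
Z_{k+1}\ge Z_k-(4r_1+2+s)\Lambda .
$$
Integrating (7) over $s\ge4$ proves (6). ∎

### A.3 Upper Bound for All Decoders

We attach a balance to the output of an arbitrary decoder and compare its progress with that of the informed controller. We then remove the controller's extra information.

**Lemma 2.** $\mathrm{Search}(N)\le\tilde U(\emptyset,0)+CK\Lambda\ell$.

*Proof.* Fix a decoder. By allowing $2NK$ calls, we may assume that it calls every prefix of its output.

*The balance.* Let $H$ be a history with item sequence $v$. Fix the increments along $v$ to the values in $H$, and leave all other randomness unchanged. Let $q(H)$ be the probability that the output begins with $v$, and let $\bar q(H)$ be the probability that $v$ is called. Then $q\le\bar q$, and both equal one at the root.

Whether $vj$ is called does not depend on $g_{vj}$, since that increment is unseen before the call. We may therefore write $\bar q(H,j,x)=\bar q(H,j)$. A child is called only after its parent, so $\bar q(H,j)\le\bar q(H)$. Put $q(H,j)=\mathbb E\,q(H,j,g)$.

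The function $q$ is the density of the output's history with respect to counting measure on items and Gaussian measure on increments. Given history $H$, the output's next item therefore has law $\pi_j=q(H,j)/q(H)$. Given that item, the next increment has density $f(x)=q(H,j,x)/q(H,j)$ with respect to $\gamma$.

Where $q>0$, define the balance $Q=\log_2(\bar q/q)\ge0$. Then
$$
Q(H,j)\le Q(H)+\log_2\frac1{\pi_j},\qquad Q(H,j,x)=Q(H,j)-\log_2f(x). \tag{8}
$$
Let $H_k$ be the output's history of length $k$. The expectation of $2^{Q(H_{k-1},t_k)}$ is at most the expected number of calls at depth $k$. Hence
$$
\sum_{k=1}^K\mathbb E\,2^{Q(H_{k-1},t_k)}\le2NK\le2^{n+2}K. \tag{9}
$$
Write $[Q]=\min\{n,\lfloor Q\rfloor\}$.

*The item step.* Fix $H$, and set
$$
P=[Q(H)],\qquad z=\tilde U(H,P),\qquad a_j=\min\{n-P,\lceil\log_2(1/\pi_j)\rceil\}.
$$
By (8), $[Q(H,j)]\le P+a_j$. Let
$$
X_j=\frac{\tilde W(H,j,P+a_j)-z}{r_1\Lambda}.
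$$

For integers $0\le i\le a$, fewer than $2^{a-i}$ items have both $a_j=a$ and $X_j>i$. Otherwise, by Lemma 1, a shortlist of $2^{a-i}$ such items would have value greater than $z$. In particular, there are no such items when $i\ge a$. Each item with $a_j=a$ has $\pi_j\le2^{1-a}$. Therefore, for $j\sim\pi$ and every integer $i\ge0$,
$$
\Pr[a_j=a,\ X_j>i]\le2^{1-i}.
$$

Replace $i$ by $i+\lceil2\log_2(a+2)\rceil$ and sum over $a$. This gives
$$
\Pr\big[X_j>i+\lceil2\log_2(a_j+2)\rceil\big]\le2^{1-i}.
$$
The entropy of $\pi$ is at most $\log_2M$, so $\mathbb Ea_j\le1+\log_2\min\{N,M\}$. Jensen's inequality now gives $\mathbb EX_j\le C\ell$. By monotonicity of $\tilde W$,
$$
\sum_j\pi_j\tilde W(H,j,[Q(H,j)])\le\tilde U(H,[Q(H)])+C\Lambda\ell. \tag{10}
$$

*The noise step.* Now fix $(H,j)$, and set
$$
P=[Q(H,j)],\qquad\Delta=Q(H,j)-P,\qquad z=\tilde W(H,j,P).
$$
Define
$$
\phi_c(x)=\tilde U\big((H,j,x),P-c\big),\qquad c(x)=\big(P-[Q(H,j,x)]\big)_+ .
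$$
By (8), $f(x)\le2^{\Delta+c(x)}$. Also, $[Q(H,j,x)]$ exceeds $P$ by at most $1+\log_2^+(1/f(x))$. Under $f\gamma$, this last quantity has mean at most two. By Lemma 1, for $x\sim f\gamma$,
$$
\mathbb E\,\tilde U\big((H,j,x),[Q(H,j,x)]\big)\le\mathbb E\,\phi_{c(x)}(x)+2r_1\Lambda. \tag{11}
$$

The function $\psi(x)=\max_{c\le P,\,\|u\|\le r_c}\phi_c(x+u)$ is $\Lambda$-Lipschitz and has $\gamma$-mean $z$. By (G1), the set $B=\{\psi\le z+2\Lambda\}$ has $\gamma(B)\ge1/2$.

If $\mathrm{dist}(x,B)\le r_c+s$, then $\phi_c(x)\le z+(2+s)\Lambda$. Thus (G2) gives
$$
\gamma\{\phi_c>z+(2+s)\Lambda\}\le e^{-(r_c+s)^2/2}=2^{-c}e^{-r_cs-s^2/2}.
$$
Using the bound on $f$ and summing over $c$, we get, for $s\ge1$,
$$
\Pr_{x\sim f\gamma}\big[\phi_{c(x)}(x)>z+(2+s)\Lambda\big]\le2^\Delta e^{-s^2/2}\sum_{c\ge0}e^{-r_c}\le C2^\Delta e^{-s^2/2}.
$$
Integrating this tail and applying (11) yields
$$
\mathbb E\,\tilde U\big((H,j,x),[Q(H,j,x)]\big)\le\tilde W(H,j,[Q(H,j)])+C\Lambda(1+\sqrt\Delta). \tag{12}
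$$

*Summation.* We have $\Delta\le1+2^{Q(H,j)-n}$. By (9), the errors in (12) have total expectation at most $CK\Lambda$. Apply (10) and (12) successively along the output. The initial value is $\tilde U(\emptyset,0)$, and the final value is the output's relevance. ∎

**Lemma 3.** $\tilde U(\emptyset,0)\le\mathrm{Steer}(N)+\Lambda\sqrt{\min\{D,2K\ln M\}}$.

*Proof.* Let $g_1,\dots,g_K$ be the noise in the steering problem, and draw an independent copy $g_0$. Simulate an optimal informed controller, showing it $g_{k-1}$ as the noise at position $k$. Copy its shortlists, payments and vectors $u_k$. This is a valid randomised steering policy, since it acts before seeing $g_k$.

By (1) and $S_K=0$, the simulated payoff minus the real payoff is
$$
\sum_{k=1}^K\langle g_{k-1}-g_k,S_k\rangle=\langle g_0,S_1\rangle-\sum_{k=1}^{K-1}\langle g_k,e_{t_{k+1}}\rangle .
$$
Item $t_{k+1}$ depends only on $g_0,\dots,g_{k-1}$ and the uniform draws. The last sum therefore has mean zero.

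The first term has mean at most $\Lambda\,\mathbb E\|g_0\|\le\Lambda\sqrt D$. It is also bounded by the maximum of at most $M^K$ centred Gaussians, each of variance at most $\Lambda^2$. That maximum has mean at most $\Lambda\sqrt{2K\ln M}$. ∎

Lemmas 2 and 3 prove Statement 1(b).

For Statement 1(c), note that Lemmas 1 and 2 and Appendix A.2 use only the Lipschitz property of the payoff. In Lemma 3, the simulated and real hidden states after position $k$ differ by $g_0-g_k$. The expected payoffs therefore differ by at most $\kappa K\sqrt{2D}$. ∎

### A.4 Proof of Statement 2

(a) The payoff of a steering policy is its noise-free payoff plus $\sum_l\langle g_l,S_l\rangle$. The first part has mean at most $\mathrm{Plan}(N)$, since the noise acts there only as private randomisation.

Items $t_1,\dots,t_l$ are independent of $g_l$. The second part therefore has mean
$$
\mathbb E\Big\langle\sum_lg_l,\,S_1\Big\rangle\le\Lambda\sqrt{KD}.
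$$
This mean is zero for a policy that ignores the noise, which gives the lower bound.

(b) Write $e(B)=\sum_{j\in B}e_j$. Take a slate and a suffix attaining $\Lambda$. One half $B$ of this suffix has $|B|\le K/2$ and $\|e(B)\|\ge\Lambda/2$. Let $B'$ consist of the other $m\ge K/2$ items of the slate. Closure under reordering gives $\|e(B')\|\le\Lambda$.

Place $B'$ first, each time using a uniformly random shortlist of the largest allowed size, and then place $B$. Spend all bits immediately in the direction of $S_k$, which is known after $t_k$ is placed. Every position contributes a nonnegative amount to the noise-free payoff.

For $3m/4\le k\le7m/8$, the shortlist has at least $\frac12\min\{N,m/8\}$ items, and
$$
\mathbb E\|S_k\|\ge\|e(B)+(1-k/m)e(B')\|\ge\Lambda/4 .
$$
Hence $\mathrm{Steer}(N)=\Omega\big(K\Lambda\sqrt{\ln\min\{N,K\}}\big)$. When $M\le K^{O(1)}$, all errors in Statement 1 are of smaller order. ∎

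### A.5 Proof of Statement 3

Write $T=\sigma K^2L/\sqrt D$ for the normalisation.

*The variational problem.* Part (i) follows from the Cauchy–Schwarz inequality, with equality for constant $\xi$.

For (ii), consider the curve $X(s)=\int_0^s\xi$, $Y(s)=y_0+\int_0^s\eta$. The value $J=2\int Y\,dX$ does not depend on its parametrisation. The last constraint in (5) alone bounds its length by $\sqrt{1-\rho}$. At constant speed, the curve therefore satisfies all of (5) whenever $\nu\ge1-\rho$. In that range, the two pointwise constraints can be dropped without changing the supremum.

For (iii), we use Wulff's inequality [17]. Let $\mathcal C$ be a planar convex body with the origin in its interior and with support function $h_{\mathcal C}$. Every bounded set $E$ of finite perimeter, with outer unit normal $\mathbf n$, satisfies
$$
\int_{\partial E}h_{\mathcal C}(\mathbf n)\ge2\sqrt{|\mathcal C|\,|E|}.
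$$

Take $\mathcal C$ to be the convex hull of the unit disc and the points $(\pm1/\sin\theta,0)$. Its area is $2(\theta+\cot\theta)$. Reflect the region under the curve in the horizontal axis and in the vertical line through its endpoint. The resulting set $E$ has area $2J$. By (5),
$$
h_{\mathcal C}(\pm\eta,\pm\xi)=\max\big\{\sqrt{\xi^2+\eta^2},\ \eta/\sin\theta\big\}\le1,
$$
so the boundary integral is at most four. This gives $J\le1/(\theta+\cot\theta)$.

For equality, scale the upper-left quarter of $\partial\mathcal C$ by $1/(\theta+\cot\theta)$, translate it to start at the origin, and traverse it at unit speed. It has length one and consists of a segment at angle $\theta$ followed by a circular arc. Taking $\theta=\pi/2$ and scaling by $\sqrt{1-\rho}$ gives the explicit value in (ii).

*Lower bound.* Fix $(\xi,\eta)$ satisfying (5), and fix $\delta\in(0,1)$. Let $\xi_k,\eta_k$ be $1-\delta$ times their averages over $[(k-1)/K,k/K]$. Set
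$$
\zeta_k=1-\delta(1-\rho)-\xi_k^2-\eta_k^2 .
$$
Jensen's inequality gives $\zeta_k\ge0$ and $\sum_k\zeta_k\ge\rho K$. For large $M$, the shortlist sizes $N_k=\lfloor M^{\eta_k^2}\rfloor$ are at most $N$.

The number of qualifying items in pool $k$ is binomial, with mean at least
$$
M^{1-\xi_k^2-\zeta_k-o(1)}=M^{\eta_k^2+\delta(1-\rho)-o(1)}.
$$
By Chernoff's bound, all shortlists exist with high probability. On that event, every output of Algorithm 2 is feasible.

Given the catalogue, the selected item at position $k$ is uniform on its shortlist and independent of earlier increments. The selected increment has mean $w$ times the expected maximum of $N_k$ standard normals. That expectation is nonnegative and at least $\eta_k\sqrt{2L}-C$. Therefore
$$
\mathbb EV\ge\sum_k\sigma\xi_k\sqrt{\frac{2L}D}\Big(\|h_0\|+\sum_{l<k}(\eta_l\sqrt{2L}-C)\Big)\ge\big((1-\delta)^2J(\xi,\eta)-o(1)\big)T .
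$$
Let $\delta\to0$ and take the supremum over $(\xi,\eta)$.

*Upper bound: the catalogue.* Fix $\tau\in(1/2,1)$. For a tuple $t$ of $m$ distinct items, let
$$
\chi(t)=\frac{D\,\|\sum_ke_{t_k}\|^2}{2m\sigma^2}+\sum_kb_{t_k}.
$$
This variable has a Gamma law of shape $D/2+m$, so $\mathbb Ee^{\tau\chi(t)}=(1-\tau)^{-D/2-m}$. By Markov's inequality, with probability at least $1-K/M$, every $m\le K$ satisfies
$$
\sum_te^{\tau\chi(t)}\le M^{m+1}(1-\tau)^{-D/2-m}=e^{mL+o(KL)}. \tag{13}
$$

Fix such a catalogue with $\mathcal F\ne\emptyset$. Bounding a single term of (13) shows that any $m\le K$ distinct items satisfy
$$
\Big\|\sum_ke_{t_k}\Big\|\le\sigma\sqrt{L/D}\,\big(2m+o(K)\big). \tag{14}
$$
Thus $\Lambda=O(\sigma K\sqrt{L/D})$. By (4), both $K\Lambda\ell$ and $\Lambda\sqrt{KD}$ are $o(T)$. Statements 1(b) and 2(a) now give
$$
\mathrm{Search}(N)\le\mathrm{Plan}(N)+o(T).
$$

*Upper bound: the plan.* Take an optimal deterministic policy for the noise-free problem. Its only randomness comes from the shortlist draws. Let $a_k,c_k,u_k$ be its earnings, payments and steering vectors.

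Since $\sum c_k\le\sum a_k\le K\log_2M$, the Cauchy–Schwarz inequality gives $\sum\|u_k\|\le K\sqrt{2L}$. By (14), the payoff is always $O(T)$.

Fix an integer $I$, and split the positions into $I$ consecutive windows of lengths $m_i=K/I+O(1)$. With all sums taken over window $i$, define nonnegative numbers by
$$
\xi_i=\frac{\sqrt D\,\|\sum e_{t_k}\|}{\sigma m_i\sqrt{2L}},\qquad
\eta_i^2=\frac{\ln2\sum c_k}{m_iL},\qquad
\alpha_i=\frac{\ln2\sum a_k}{m_iL},\qquad
\zeta_i=\frac{\sum b_{t_k}}{m_iL}.
$$

Given the earlier windows, the realised tuple in window $i$ has probability $e^{-m_iL\alpha_i}$. Its value of $\chi$ is $m_iL(\xi_i^2+\zeta_i)$. The conditional mean of $e^{\tau\chi+m_iL\alpha_i}$ is therefore at most the sum in (13). By Markov's inequality, with probability at least $1-I/M$, all windows satisfy
$$
\xi_i^2+\zeta_i+\alpha_i\le1/\tau+o(1). \tag{15}
$$
The complementary event contributes $o(T)$ to the expected payoff.

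Regard $\xi,\eta$ as step functions on intervals of lengths $m_i/K$. By (14), interactions between steering vectors and items in the same window contribute at most $(3/I+o(1))T$. In window $i$, we have $\sum\|u_k\|\le m_i\eta_i\sqrt{2L}$. The base scores and the remaining interactions thus contribute at most $J(\xi,\eta)T$.

Feasibility gives $\sum m_i\zeta_i\ge\rho K$, and total payments are at most total earnings. Hence (15) implies
$$
\int_0^1(\xi^2+\eta^2)\le1/\tau-\rho+o(1).
$$

If $\nu<\infty$, we also use the cap on the balance. Each payment is at most $n$, and a window's payments exceed its earnings by at most $n=o(KL)$. Consequently,
$$
\eta_i^2\le\nu+o(1),\qquad\xi_i^2+\eta_i^2\le1/\tau+o(1).
$$
Truncating $\eta$ at $\sqrt\nu$ and rescaling both functions now enforces (5). This changes $J$ by $O(1-\tau)+o(1)$, with constants depending only on $\rho$ and $y_0$.

If $\nu=\infty$, the same rescaling enforces the integral constraint. This suffices, by the reparametrisation argument for (ii).

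In both cases,
$$
\mathrm{Plan}(N)\le\big(\Gamma(\nu,\rho)+3/I+O(1-\tau)+o(1)\big)T .
$$
Letting $I\to\infty$ and $\tau\to1$ completes the proof. ∎
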